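# Optimal One-Pass Coresets with Leverage Thinning for Active Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Active linear regression finds a $(1+\epsilon)$-approximate least squares solution in $d$ dimensions from $O(d/\epsilon)$ labels, but methods with this guarantee need the whole pool of unlabeled examples. When examples arrive in a stream and discarded ones are lost, known guarantees carry an extra logarithm of the dimension or of the stream length. We give a one-pass method that (i) never holds more than $d/\epsilon+O(d/\sqrt\epsilon)$ examples, however long the stream is; (ii) selects them without seeing labels; and (iii) at any time turns their labels into an exactly unbiased estimate whose expected loss is within a factor $1+\epsilon$ of optimal. The leading term $d/\epsilon$ is optimal, including its constant, even for offline and biased methods. The method repeatedly takes the stored example of least leverage and either deletes it or increases its weight. Our main tool shows that this process preserves the inverse Gram matrix in expectation at a constant leverage threshold, where matrix concentration does not apply. The same tool gives one-pass Nyström approximation with $O(d_{\rm eff})$ landmarks and one-pass subset selection for rank-$k$ approximation with the optimal $O(k/\epsilon)$ rows, both in expectation.

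## 1 Introduction

Active regression is the problem of fitting a linear model when features are cheap and labels are expensive. The learner sees feature vectors in $\mathbb R^d$, reads a few labels, and must compete with the least squares fit to all labels. Often the examples cannot all be kept. A specimen may have to be stored if it is to be measured later, or the prediction task may be announced only after the data have passed. We study this streaming form of the problem, with no statistical assumption on features or labels.

The offline problem has a long history. Leverage score sampling, introduced for regression by Drineas, Mahoney and Muthukrishnan (2006), achieves a factor $1+\epsilon$ with $O(d\log d+d/\epsilon)$ labels. Chen and Price (2019) reduced this to $O(d/\epsilon)$ using the randomized barrier method (Batson, Spielman and Srivastava 2012; Lee and Sun 2015), and Dolbeault and Chkifa (2024) obtained $d/\epsilon+O(d/\epsilon^{3/4})$. These estimators are biased. Unbiased estimators, which can be averaged across machines, were obtained from volume sampling with $O(d^2/\epsilon)$ labels (Dereziński and Warmuth 2018) and then with $O(d\log d+d/\epsilon)$ labels (Dereziński, Warmuth and Hsu 2022). Epperly, Kressner and Nakatsukasa (2026) give a recent survey.

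Leverage score sampling adapts well to a stream, because the leverage of an example can only decrease as data arrive. Stored examples can therefore be resampled at lower and lower rates. This is the basis of one-pass spectral sparsification (Kelner and Levin 2013; Kyng et al. 2017), kernel dictionaries (Calandriello, Lazaric and Valko 2017) and column subset selection (Cohen, Musco and Musco 2017). These analyses use matrix concentration and oversample by a logarithmic factor. Methods that never discard a selected example instead pay a logarithm of the stream length or of a condition number (Cohen, Musco and Pachocki 2016; Chen, Li and Sun 2022). This leads to the following question:

*Can a learner that makes one pass, and can never recover a discarded example, solve active regression while holding only as many examples as an offline learner must label?*

We show that it can. We run leverage resampling with only $O(d)$ stored examples, a size at which the weighted Gram matrix $B$ need not be a spectral approximation of the true Gram matrix $A$. We prove that $\mathbb E[B^{-1}]$ nevertheless stays within a constant factor of $A^{-1}$ on every stream. We then show how to combine three independent samples with this property into a constant-factor solution, and use further samples to remove its bias and reduce its error. We call the method Leverage Thinning for Active Regression (`LTAR`); Table 1 compares it with earlier work. In summary, we:

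▷ prove that leverage thinning with at most $m\ge 60d$ stored examples satisfies $\mathbb E[B^{-1}]\preceq(1+20d/m)A^{-1}$;

▷ give a rule that fuses three independent weighted fits into a constant-factor solution, although none of the three samples need be a subspace embedding;

▷ obtain unbiased one-pass active regression with at most $d/\epsilon+360d/\sqrt\epsilon$ stored examples, against a lower bound of $d/\epsilon$;

▷ derive one-pass guarantees without logarithmic oversampling for Nyström approximation, subset selection and penalized regression.

| Access | Reference | Examples | Unbiased |
|---|---|---|---|
| Offline | Dereziński and Warmuth (2018) | $O(d^2/\epsilon)$ | Yes |
| Offline | Dereziński, Warmuth and Hsu (2022) | $O(d\log d+d/\epsilon)$ | Yes |
| Offline | Chen and Price (2019) | $O(d/\epsilon)$ | No |
| Offline | Dolbeault and Chkifa (2024) | $d/\epsilon+O(d/\epsilon^{3/4})$ | No |
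| One pass | Leverage resampling | $O(d\log d+d/\epsilon)$ | No |
| One pass | `LTAR` (**this work**) | $d/\epsilon+O(d/\sqrt\epsilon)$ | Yes |

**Table 1:** Examples sufficient for loss within a factor $1+\epsilon$ of optimal, in expectation or with constant probability. The loss bound for `LTAR` holds in expectation, and its size bound holds with certainty.

## 2 Problem Formulation

A stream of features $x_1,x_2,\ldots\in\mathbb R^d$ and hidden labels $y_1,y_2,\ldots\in\mathbb R$ is fixed in advance and is otherwise arbitrary. We assume $x_i\neq0$, since a zero vector only adds a constant to the loss and can be dropped. We allow ridge parameters $0\le\lambda_1\le\lambda_2\le\cdots$, where $\lambda_t$ is a deterministic function of $x_1,\dots,x_t$. Ordinary least squares is the case $\lambda_t=0$. The loss and the Gram matrix at time $t$ are

$$
L_t(\beta)=\sum_{i\le t}(x_i^\top\beta-y_i)^2+\lambda_t\|\beta\|^2,\qquad A_t=\lambda_tI+\sum_{i\le t}x_ix_i^\top .
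$$

Write $A^+$ for the pseudoinverse and $\|v\|_A^2=v^\top Av$. With $\beta_t^*=A_t^+\sum_{i\le t}x_iy_i$ and $L_t^*=L_t(\beta_t^*)$, we have

$$
L_t(\beta)=L_t^*+\|\beta-\beta_t^*\|_{A_t}^2. \tag{1}
$$

The leverage of example $i$ at time $t$ is $\ell_{i,t}=x_i^\top A_t^+x_i$. The effective dimension is $d_t=\sum_{i\le t}\ell_{i,t}\le d$.

The learner holds a set of examples. When $x_t$ arrives it joins the set, and the learner may then discard any members permanently. At a query time $t$, fixed in advance but unknown to the learner, it reads the labels of the examples it still holds and outputs $\hat\beta_t$. The goal is

$$
\mathbb E[\hat\beta_t]=\beta_t^*\qquad\text{and}\qquad \mathbb E[L_t(\hat\beta_t)]\le(1+\epsilon)L_t^*. \tag{2}
$$

Our learner also stores weights for its examples and the matrix $A_t$. This matrix involves no labels and takes the space of $d$ feature vectors. Arithmetic is exact.

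**Limitations of Existing Approaches:** Suppose the stream consists of many copies of each standard basis vector. Independent sampling then misses a coordinate unless it keeps $\Omega(d\log d)$ examples, and a missed coordinate can make the loss ratio infinite. Barrier methods avoid this by choosing each example from the full pool in light of the earlier choices, which a stream does not permit. Applying an offline method repeatedly to a buffer lets errors accumulate. Arranging the repetitions in a merge-and-reduce tree controls these errors, but stores a summary at each of logarithmically many levels.

## 3 Proposed Approach

### 3.1 Coreset Construction via Leverage Thinning

An $(\eta,\rho)$-*reservoir* is a set $\mathcal D$ of examples with weights $w_i>0$. Discarded examples have weight zero. Its Gram matrix and leverage scores at time $t$ are

$$
B=\lambda_tI+\sum_{i\in\mathcal D}w_ix_ix_i^\top,\qquad h_i=w_i\,x_i^\top B^+x_i. \tag{3}
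$$

These are computed from the reservoir alone. Algorithm 1 resamples low-leverage examples until every score exceeds $\eta$. Since the scores sum to at most $d$, at most $d/\eta$ examples remain.

> **Algorithm 1: Leverage Thinning** (update of an $(\eta,\rho)$-reservoir at time $t$)
>
> 1. **Insert** example $t$ with weight $w_t=1$.
> 2. **While** $\mathcal D$ contains an example with $h_i\le\eta$:
>    - **Select** the example $j\in\mathcal D$ of least score, breaking ties by index.
>    - **Toss** a coin. With probability $1/(1+\rho)$, multiply $w_j$ by $1+\rho$. Otherwise discard $j$.
>    - **Recompute** the scores (3).

Each toss discards an example with probability $\rho/(1+\rho)$. The first $t$ arrivals therefore cause at most $t(1+\rho)/\rho$ tosses in expectation. Resampling of this kind is due to Kelner and Levin (2013) and Kyng et al. (2017), who use thresholds of order $1/\log d$ or smaller. Our contribution is an analysis at a constant threshold, together with an estimator that can use it.

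**Fusing Three Fits:** Fix a query time, write $A=A_t$, and work on the range of $A$. Every reservoir matrix is positive definite there (Appendix A). Three independent reservoirs give matrices $B_a$ and weighted fits

$$
\beta_a=B_a^{-1}\sum_i w_i^{(a)}x_iy_i,\qquad a=1,2,3 .
$$

The fit $\beta_a$ is unreliable in directions where $C_a=A^{-1/2}B_aA^{-1/2}$ is small. We would like to use, in each direction, a fit that is reliable there. The difficulty is that the matrices $C_a$ do not commute.

Set $P_0=Q_0=R_0=I$. For $j\ge1$ define the spectral projectors

$$
P_j=\mathbf 1\{C_1<8^{-j}\},\qquad Q_j=\mathbf 1\{C_2<4^{-j}\},\qquad R_j=\mathbf 1\{C_3<4^{-j}\},
$$

and let

$$
\begin{aligned}
F_1&=\sum_{j\ge0}R_jQ_j(P_j-P_{j+1}),\qquad F_2=\sum_{j\ge0}P_{j+1}(Q_j-Q_{j+1}),\\
F_3&=\sum_{j\ge0}P_{j+1}\big[Q_{j+1}(I-R_{j+1})-Q_j(I-R_j)\big].
\end{aligned}
$$

Each sum has at most $2d$ nonzero terms. The factors are ordered so that $F_1+F_2+F_3$ is the identity plus a skew-symmetric matrix, and hence is invertible. The fused estimate is

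$$
\bar\beta=A^{-1/2}(F_1+F_2+F_3)^{-1}\sum_{a=1}^3F_aA^{1/2}\beta_a. \tag{4}
$$

**Removing the Bias:** Given an estimate $\beta$ and an independent reservoir with weights $w$, define

$$
\mathrm{Correct}(\beta,w)=\beta+A^{+}\Big(\sum_iw_ix_i(y_i-x_i^\top\beta)-\lambda_t\beta\Big). \tag{5}
$$

Residual corrections of this type are standard in randomized approximation; see Krieg (2019). Algorithm 2 puts the pieces together.

> **Algorithm 2: Leverage Thinning for Active Regression** (`LTAR`)
>
> 1. **Input:** accuracy $\epsilon\in(0,1]$. Put $s=\sqrt\epsilon$.
> 2. **Initialize** six independent empty reservoirs with parameters $(\eta,\rho)$ equal to
>    - $(1/60,\ 1)$ for reservoirs 1, 2, 3;
>    - $(s/60,\ 1)$ for reservoirs 4, 5;
>    - $(\epsilon/(1+59s),\ s)$ for reservoir 6.
> 3. **For** each arrival $x_t$, update $A_t$ and apply Algorithm 1 to every reservoir.
> 4. **At a query,** read the labels of the stored examples and compute $\bar\beta$ by (4).
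> 5. **Correct** $\bar\beta$ by (5) with reservoirs 4, 5 and 6 in turn, and output the result $\hat\beta_t$.

## 4 Expected Loss Analysis

Fix a time $t$ and drop it from the notation. All inverses are taken on the range of $A$. We first establish two properties of a single reservoir after its update at time $t$.

**Lemma 4.1 (Inverse Gram Matrix).** *Let $\rho=1$ and $0<\eta\le1/60$. Then*

$$
\mathbb E[B^{-1}]\preceq(1+20\eta)A^{-1}.
$$

The proof is in Appendix B. The expectation is unconditional, and the bound does not depend on the dimension or on the number of tosses. Each toss increases $B^{-1}$ in expectation, by convexity, so the task is to show that these increases do not accumulate. We inflate each weight by a bounded factor that grows with the example's current leverage, and prove that the inverse of the inflated matrix is a matrix supermartingale. Inverse matrices serve as potentials in Lee and Sun (2015) and Cohen, Musco and Pachocki (2016), where a moving barrier pays for each sampling step. Here the payment comes from the change in leverage, so an example can be resampled any number of times.

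**Lemma 4.2 (Moments of the Weights).** *Let $0<\rho\le1$, $0<\eta\le1/60$ and $\nu=(1+\rho)\eta$. The weights $w_1,\dots,w_t$ have mean one, are pairwise uncorrelated, and satisfy*

$$
\mathrm{Var}(w_i)\le\frac{\nu(1+4\sqrt\nu)}{\ell_i}.
$$

The proof is in Appendix C. Thus the reservoir has nearly the variance bound of independent sampling by the true leverage scores, although it never computes them and its size is capped. Next we bound the loss of the fused estimate.

**Lemma 4.3 (Fusion).** *For three independent $(1/60,1)$-reservoirs, the estimate (4) is well defined and $\mathbb E[L(\bar\beta)]\le400L^*$.*

The proof is in Appendix D. Lemma 4.1 controls $B^{-1}$ along fixed vectors, whereas the error of a weighted fit depends on $B$. Fusion gets around this by passing the error of each reservoir through projectors built from the others. The three lemmas give our main result.

**Theorem 4.4 (Loss and Coreset Size of `LTAR`).** *For every stream and every $\epsilon\in(0,1]$, Algorithm 2 never holds more than*

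$$
\frac d\epsilon+\frac{360\,d}{\sqrt\epsilon}
$$

*examples. For every time $t$ and every choice of labels,*

$$
\mathbb E[\hat\beta_t]=\beta_t^*,\qquad\mathbb E[L_t(\hat\beta_t)]\le(1+\epsilon)L_t^*.
$$

*Moreover, the expected number of examples held after the update at time $t$ is at most $d_t/\epsilon+360\,d_t/\sqrt\epsilon$.*

The proof is in Appendix E. The following lower bound is a standard Gaussian location argument (compare Chen and Price 2019, and Remark 3.5 of Dolbeault and Chkifa 2024). We prove it in Appendix F to fix the constant.

**Proposition 4.5 (Lower Bound).** *Suppose an algorithm sees all features, reads at most $m$ labels, possibly adaptively, and achieves $\mathbb E[L(\hat\beta)]\le(1+\epsilon)L^*$ on every ordinary least squares problem in dimension $d$. Then $m\ge d/\epsilon$.*

**Remark 1 (Cost of a Single Pass):** Irrevocable discarding, selection without labels and exact unbiasedness together cost only a factor $1+O(\sqrt\epsilon)$ over the best offline algorithm. This factor is uniform in the dimension and in the stream length. We have not optimized the constant 360.

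**Remark 2 (Many Tasks):** The stored examples do not depend on the labels, and $\hat\beta_t$ is linear in the labels. One run therefore serves any number of response variables, and (2) holds for each of them.

## 5 Applications

**Nyström Approximation.** Algorithm 1 uses only inner products among stored examples, so it runs in the feature space of any kernel. Let $K$ be the kernel matrix of the first $t$ points. Its Nyström approximation from the stored set is $\hat K=K_{:,\mathcal D}K_{\mathcal D,\mathcal D}^+K_{\mathcal D,:}$, and its effective dimension is $d_{\rm eff}=\operatorname{tr}K(K+\lambda I)^{-1}$.

**Theorem 5.1.** *A single $(1/60,1)$-reservoir with $\lambda_t\equiv\lambda>0$ satisfies, at every time,*

$$
\mathbb E|\mathcal D|\le60\,d_{\rm eff},\qquad \mathbb E[K-\hat K]\preceq\tfrac43\,\lambda K(K+\lambda I)^{-1}.
$$

Offline determinantal sampling satisfies these relations with equality and both constants equal to one (see Dereziński, Khanna and Mahoney 2020). Theorem 5.1 matches it up to constants in one pass, storing only the weighted landmarks. The one-pass method of Calandriello, Lazaric and Valko (2017) stores $O(d_{\rm eff}\log t)$ landmarks and gives a stronger type of guarantee, an operator norm bound with high probability.

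**Subset Selection.** Let $X_t$ have rows $x_1^\top,\dots,x_t^\top$, and let $\Delta_t$ be the squared Frobenius error of its best rank-$k$ approximation.

**Theorem 5.2.** *For every $k\ge1$ and $\epsilon\in(0,1]$ there is a one-pass algorithm that stores a weighted set $\mathcal D$ of rows and $O(kd)$ further numbers such that, at every time $t$, $\mathbb E|\mathcal D|\le60k+160k/\epsilon$ and*

$$
\mathbb E\min_Y\|X_t-Y\|_F^2\le(1+\epsilon)\Delta_t .
$$

*The minimum is over matrices of rank at most $k$ whose rows lie in the span of the stored rows.*

This improves the one-pass bound $O(k\log k+k/\epsilon)$ of Cohen, Musco and Musco (2017). Order $k/\epsilon$ rows are necessary even offline (Deshpande and Vempala 2006).

**Penalties and Constraints.** The estimate $\hat\beta_t$ can also be reused for the lasso, sparse regression or any constraint set.

**Corollary 5.3.** *Fix $\Omega:\mathbb R^d\to[0,\infty]$, and let $\tilde\beta$ minimize $\|\beta-\hat\beta_t\|_{A_t}^2+\Omega(\beta)$. Then*

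$$
\mathbb E[(L_t+\Omega)(\tilde\beta)]\le(1+2\sqrt\epsilon)^2\inf_\beta(L_t+\Omega)(\beta).
$$

A factor $1+\delta$ thus requires $O(d/\delta^2)$ stored examples. This matches the offline lower bound of Gajjar et al. (2026) for constrained active regression. The three results of this section are proved in Appendix G.

## 6 Conclusions

Active linear regression can be solved in one pass, without bias, while holding asymptotically no more examples than an offline learner must label. The key fact is that leverage thinning preserves the inverse Gram matrix in expectation at linear size. Our loss bounds hold in expectation at each fixed time, for streams that do not react to the algorithm's coins. We do not obtain a two-sided spectral approximation, and we leave adaptive streams open.

# Appendix

## A Background

Following Kyng et al. (2017), we view the stream as a game in which all examples are present from the start. Fix $t$, let $V$ be the range of $A=A_t$, and regard all matrices as operators on $V$. Put $\Lambda=\lambda_tI$.

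**The Thinning Game:** All weights $w_1,\dots,w_t$ start at one, and

$$
B=\Lambda+\sum_{i\le t}w_ix_ix_i^\top,\qquad h_i=w_ix_i^\top B^{-1}x_i .
$$

At each move, a rule depending on the earlier coins either stops or names an index $j$ with $w_j>0$ and

$$
w_jx_jx_j^\top\preceq\eta B. \tag{6}
$$

Then $w_j$ is multiplied by $1+\rho$ with probability $1/(1+\rho)$ and is set to zero otherwise. Initially $B=A$, and a move replaces $B$ by a matrix that is at least $(1-\eta)B$. So $B$ stays positive definite on $V$, and (6) is equivalent to $h_j\le\eta$.

A reservoir run up to time $t$ plays this game, if examples that have not yet arrived are given weight one. Indeed, Algorithm 1 selects $j$ only when $w_jx_jx_j^\top$ is at most $\eta$ times the reservoir matrix. That matrix is at most the game matrix, because it omits future examples and has a ridge parameter no larger than $\lambda_t$. After the update at time $t$ the two matrices agree. The expected number of moves is finite, so the game stops almost surely.

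In the next two proofs we freeze the game after $n$ moves. All random variables then take finitely many values. We prove bounds that are uniform in $n$ and let $n\to\infty$.

## B Proof of Lemma 4.1

Put $b=20\eta\le1/3$, and define

$$
\gamma(h)=1+\frac{bh}{h+\eta},\qquad M=\Lambda+\sum_i\gamma(h_i)\,w_ix_ix_i^\top .
$$

Since $1\le\gamma\le1+b$, at all times

$$
B\preceq M\preceq(1+b)B. \tag{7}
$$

We show that $M^{-1}$ is a supermartingale in the semidefinite order. Condition on the past, and suppose that the next move names $j$. Write $h=h_j\le\eta$. The move multiplies $w_j$ by $1+\xi$, where $\xi$ is a uniform sign. Primes denote values after the move.

**Reduction to scalar inequalities.** The claim is invariant under congruence, so we may assume that the current $B$ is $I$. Let $z_i=\sqrt{w_i}\,x_i$ in these coordinates. Then $h_i=\|z_i\|^2$, $\sum_iz_iz_i^\top\preceq I$, and $B'=I+\xi z_jz_j^\top$. By the Sherman–Morrison formula,

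$$
h_i'=h_i-\frac{\xi\langle z_i,z_j\rangle^2}{1+\xi h}\qquad(i\ne j). \tag{8}
$$

If $j$ survives, its score becomes $h^+=2h/(1+h)$. Hence $D=M'-M=\sum_ic_iz_iz_i^\top$, where

$$
c_j=(1+\xi)\gamma(h^+)-\gamma(h),\qquad c_i=\gamma(h_i')-\gamma(h_i)\quad(i\neq j).
$$

We use the exact identity

$$
M'^{-1}=M^{-1}-M^{-1}\big(D-DM'^{-1}D\big)M^{-1}.
$$

By (7), $M'\succeq B'\succeq(1-\eta)I$. It therefore suffices to prove $\mathbb E[D^2]\preceq(1-\eta)\,\mathbb E[D]$.

Let $Z$ have rows $z_i^\top$ for $i\ne j$, and let $C=\operatorname{diag}(c_i)_{i\ne j}$. Since $ZZ^\top\preceq I$, we have $(Z^\top CZ)^2\preceq Z^\top C^2Z$. Symmetric matrices satisfy $(D_1+D_2)^2\preceq2D_1^2+2D_2^2$, so

$$
D^2\preceq2hc_j^2\,z_jz_j^\top+2\sum_{i\ne j}c_i^2\,z_iz_i^\top .
$$

It remains to check that

$$
\frac{2h}{1-\eta}\,\mathbb E[c_j^2]\le\mathbb E[c_j],\qquad\frac2{1-\eta}\,\mathbb E[c_i^2]\le\mathbb E[c_i]\quad(i\ne j). \tag{9}
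$$

**The selected example.** We have $h^+\le2\eta$ and $h^+-h=h(1-h)/(1+h)$. Thus

$$
\mathbb E[c_j]=\gamma(h^+)-\gamma(h)=\frac{b\eta\,(h^+-h)}{(h+\eta)(h^++\eta)}\ge\frac{20}{6}\cdot\frac{59}{61}\,h\ge3.2\,h .
$$

Also $\gamma(h^+)\le1+2b/3\le11/9$, and so $\mathbb E[c_j]\le2/9$. It follows that

$$
\mathbb E[c_j^2]=\gamma(h^+)^2+(\mathbb E[c_j])^2\le\frac{125}{81}.
$$

Since $\frac{120}{59}\cdot\frac{125}{81}<3.2$, the first inequality in (9) holds.

**The other examples.** Fix $i\neq j$ and put

$$
\sigma=h_i+\eta,\qquad\tau=\frac{\langle z_i,z_j\rangle^2}{\sigma},\qquad g=h-\tau,\qquad p=\frac{b\eta\tau}{\sigma}.
$$

By Cauchy–Schwarz, $\tau\le hh_i/\sigma\le h$. Hence $h\eta/\sigma\le g\le\eta$, and $p\le bh\eta/\sigma\le bg$.

Equation (8) gives $h_i'+\eta=\sigma(1+\xi g)/(1+\xi h)$. Therefore

$$
c_i=b\eta\Big(\frac1\sigma-\frac1{h_i'+\eta}\Big)=-\frac{p\,\xi}{1+\xi g}.
$$

Consequently

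$$
\mathbb E[c_i]=\frac{pg}{1-g^2}\ge\frac{p^2}{b}\ge3p^2,\qquad\frac2{1-\eta}\,\mathbb E[c_i^2]\le\frac{2p^2}{(1-\eta)^3}\le3p^2 .
$$

This proves the second inequality in (9).

**Conclusion.** Let subscripts count moves. By (7) and the supermartingale property,

$$
\mathbb E[B_n^{-1}]\preceq(1+b)\,\mathbb E[M_n^{-1}]\preceq(1+b)M_0^{-1}\preceq(1+b)A^{-1}.
$$

Fatou's lemma, applied to $v^\top B_n^{-1}v$ for each $v$, gives the same bound for the final matrix. ∎

## C Proof of Lemma 4.2

Each weight is a martingale. Only one weight changes in a move, so $w_iw_j$ is also a martingale for $i\ne j$. In the frozen game, the weights therefore have mean one and are uncorrelated.

Fix $i$ and put $u=A^{-1}x_i$. Define

$$
a_j=\frac{w_j\langle x_j,u\rangle^2}{\ell_i},\qquad q=\frac{u^\top Bu}{\ell_i}.
$$

Let $a_j^0$ be the initial value of $a_j$, and let $q^*$ be the maximum of $q$ over the frozen game. Then $a_i=w_i\ell_i$ and $q=1+\sum_j(a_j-a_j^0)$.

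By (6), an index $j$ is named only when $a_j\le\eta q$, and after that move $a_j\le\nu q^*$. If $j$ has never been named, then $a_j=a_j^0$. So at all times

$$
a_j-a_j^0\le\nu q^*\qquad\text{for every }j. \tag{10}
$$

Let $\mathbb P'$ be the probability measure whose density is the final value of $w_i$. That value is the product of a factor $1+\rho$ or $0$ for each toss of $i$. Under $\mathbb P'$, therefore, example $i$ survives all its tosses, while the other tosses keep their conditional laws. By (10) with $j=i$,

$$
\ell_i\operatorname{Var}(w_i)=\mathbb E[w_i\,\ell_i(w_i-1)]\le\nu\,\mathbb E'[q^*]. \tag{11}
$$

Under $\mathbb P'$, the process $N=\sum_{j\ne i}(a_j-a_j^0)$ is a sum of uncorrelated mean-zero martingales. Using (10) and $\sum_ja_j\le q$, its final value satisfies

$$
\mathbb E'[N^2]=\sum_{j\neq i}\mathbb E'[a_j(a_j-a_j^0)]\le\nu\,\mathbb E'[(q^*)^2].
$$

Put $\kappa=\mathbb E'[(q^*)^2]^{1/2}$, which is finite. By (10), $q^*\le1+\nu q^*+\max|N|$. Doob's $L^2$ maximal inequality now gives

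$$
\kappa\le1+\nu\kappa+2\sqrt\nu\,\kappa .
$$

Write $r=\sqrt\nu\le30^{-1/2}$. Then $9r+4r^2\le2$, so $(1+4r)(1-2r-r^2)\ge1$. Hence $\mathbb E'[q^*]\le\kappa\le1+4\sqrt\nu$, and (11) gives the variance bound in the frozen game.

This bound is uniform in $n$. The weights are thus $L^2$-bounded martingales and converge in $L^2$ to their final values. All three assertions pass to the limit. ∎

## D Proof of Lemma 4.3

**Invertibility.** Each $C_a$ is positive definite, so $P_j,Q_j,R_j$ vanish for all large $j$. From the definitions,

$$
F_1^\top=\sum_{j\ge0}(P_j-P_{j+1})Q_jR_j,\qquad F_2+F_3=\sum_{j\ge0}P_{j+1}(Q_jR_j-Q_{j+1}R_{j+1}).
$$

Their sum telescopes:

$$
F_1^\top+F_2+F_3=\sum_{j\ge0}(P_jQ_jR_j-P_{j+1}Q_{j+1}R_{j+1})=I .
$$

Thus $F=F_1+F_2+F_3=I+F_1-F_1^\top$ satisfies $v^\top Fv=\|v\|^2$. In particular $F$ is invertible and $\|F^{-1}\|\le1$. With $e_a=A^{1/2}(\beta_a-\beta^*)$, equation (4) gives

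$$
\|\bar\beta-\beta^*\|_A\le\|F_1e_1\|+\|F_2e_2\|+\|F_3e_3\|. \tag{12}
$$

**Two estimates.** For a random vector $v$ write $\|v\|_{L^2}=(\mathbb E\|v\|^2)^{1/2}$. Consider the weighted loss

$$
L^{(a)}(\beta)=\sum_iw_i^{(a)}(x_i^\top\beta-y_i)^2+\lambda_t\|\beta\|^2 .
$$

It is nonnegative and equals $L^{(a)}(\beta_a)+\|\beta-\beta_a\|_{B_a}^2$. Hence $e_a^\top C_ae_a\le L^{(a)}(\beta^*)$, and the right side has mean $L^*$ by Lemma 4.2. By the definition of the projectors, for all $j\ge0$,

$$
\|(I-P_j)e_1\|_{L^2}\le8^{j/2}\sqrt{L^*},\qquad\|(I-Q_j)e_2\|_{L^2},\ \|(I-R_j)e_3\|_{L^2}\le2^j\sqrt{L^*}. \tag{13}
$$

Next, Lemma 4.1 gives $\mathbb E[C_a^{-1}]\preceq\frac43I$. Since $\mathbf 1\{C<\theta\}\preceq\theta C^{-1}$, we obtain

$$
\mathbb E[P_j]\preceq\tfrac43\,8^{-j}I,\qquad\mathbb E[Q_j],\ \mathbb E[R_j]\preceq\tfrac43\,4^{-j}I. \tag{14}
$$

These bounds hold trivially for $j=0$ as well.

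**Summing over scales.** If an orthogonal projector $P$ is independent of $v$ and $\mathbb E[P]\preceq cI$, then $\|Pv\|_{L^2}\le\sqrt c\,\|v\|_{L^2}$. We apply this using (14) and the independence of the reservoirs. We also use $P_j-P_{j+1}\preceq I-P_{j+1}$, the same relation for $Q$, and (13). This gives

$$
\begin{aligned}
\|F_1e_1\|_{L^2}&\le\sum_{j\ge0}\tfrac43\,4^{-j}\,8^{(j+1)/2}\sqrt{L^*}=\tfrac43\sqrt8\,(2+\sqrt2)\sqrt{L^*}\le12.9\sqrt{L^*},\\
\|F_2e_2\|_{L^2}&\le\sum_{j\ge0}\sqrt{\tfrac43}\;8^{-(j+1)/2}\,2^{j+1}\sqrt{L^*}=\sqrt{\tfrac43}\,(1+\sqrt2)\sqrt{L^*}\le2.8\sqrt{L^*},\\
\|F_3e_3\|_{L^2}&\le\sum_{j\ge0}\sqrt{\tfrac43}\;8^{-(j+1)/2}\,(2^{j+1}+2^j)\sqrt{L^*}\le4.2\sqrt{L^*}.
\end{aligned}
$$

The first line averages over $R_j$ and then over $Q_j$. The other two average over $P_{j+1}$, and the third also uses $\|Q_j\|,\|Q_{j+1}\|\le1$. By (1) and (12),

$$
\mathbb E[L(\bar\beta)]\le(1+19.9^2)L^*\le400L^*. \qquad∎
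$$

## E Proof of Theorem 4.4

**Coreset size.** After an update, every stored example has $h_i>\eta$. Thus

$$
\eta|\mathcal D|\le\sum_ih_i=\operatorname{tr}\big(B^+(B-\lambda_tI)\big)\le d .
$$

If $\lambda_t=0$, this trace equals $\operatorname{rank}A=d_t$. If $\lambda_t>0$, it equals $d-\lambda_t\operatorname{tr}B^{-1}$. In that case $\mathbb E[B]=A$ by Lemma 4.2, and Jensen's inequality bounds its mean by $d-\lambda_t\operatorname{tr}A^{-1}=d_t$. Hence

$$
|\mathcal D|\le d/\eta,\qquad\mathbb E|\mathcal D|\le d_t/\eta. \tag{15}
$$

For the six reservoirs, the values $1/\eta$ sum to

$$
180+\frac{120}s+\frac{1+59s}{s^2}\le\frac1\epsilon+\frac{359}{\sqrt\epsilon}.
$$

During an update the learner holds at most one further example, the new arrival. Both size bounds follow.

**One correction.** Let $\beta\in V$ be square integrable and independent of a reservoir with weights $w$, and let $\beta'=\mathrm{Correct}(\beta,w)$. If all weights were one, (5) would return $\beta^*$. Therefore

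$$
\beta'-\beta^*=A^{-1}\sum_i(w_i-1)\,x_i\,(y_i-x_i^\top\beta).
$$

By Lemma 4.2, $\mathbb E[\beta'\mid\beta]=\beta^*$. With $v=\nu(1+4\sqrt\nu)$, the same lemma gives

$$
\mathbb E\big[\|\beta'-\beta^*\|_A^2\,\big|\,\beta\big]=\sum_i\operatorname{Var}(w_i)\,\ell_i\,(y_i-x_i^\top\beta)^2\le v\,L(\beta).
$$

So $\beta'$ is unbiased, and by (1),

$$
\mathbb E[L(\beta')]\le L^*+v\,\mathbb E[L(\beta)]. \tag{16}
$$

**Three corrections.** Reservoirs 4 and 5 have $\nu=s/30$, so $v\le s/17$. By Lemma 4.3 and (16), the expected loss after the first correction is at most $(1+400/17)L^*\le25L^*$. After the second it is at most $(1+25s/17)L^*\le(1+1.5s)L^*$.

Reservoir 6 has $\eta=s^2/(1+59s)\le1/60$ and $\nu=(1+s)\eta\le s^2$. Applying (16) once more,

$$
\mathbb E[L(\hat\beta_t)]-L^*\le\epsilon\,\frac{(1+s)(1+4s)(1+1.5s)}{1+59s}\,L^*\le\epsilon L^*,
$$

because the numerator is at most $1+24s$ for $s\le1$. The last correction also gives $\mathbb E[\hat\beta_t]=\beta^*$. ∎

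## F Proof of Proposition 4.5

Take $n>m$ copies of each standard basis vector. Draw $\theta\sim\mathcal N(0,\sigma^2I)$, and let each label in block $j$ be $\theta_j$ plus independent standard Gaussian noise. Then $\mathbb E[L^*]\le nd$. The coordinate $\beta_j^*$ is the mean label of block $j$, and $L(\hat\beta)-L^*=n\|\hat\beta-\beta^*\|^2$.

Condition on the algorithm's random seed and on the labels it has read, of which $m_j$ lie in block $j$. The conditional variance of $\theta_j$ is $1/(m_j+\sigma^{-2})$. The mean $\beta_j^*$ is the sum of a known term, the term $(1-m_j/n)\theta_j$, and independent unread noise. Hence the conditional mean of $\|\hat\beta-\beta^*\|^2$ is at least

$$
\Big(1-\frac mn\Big)^2\sum_{j=1}^d\frac1{m_j+\sigma^{-2}}\ge\Big(1-\frac mn\Big)^2\frac{d^2}{m+d\sigma^{-2}} .
$$

Averaging the algorithm's guarantee over the labels shows that the right side is at most $\epsilon d$. Letting $n\to\infty$ and $\sigma\to\infty$ gives $m\ge d/\epsilon$. ∎

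## G Proofs for Section 5

**Proof of Theorem 5.1.** Work in the finite-dimensional span of the first $t$ feature vectors, and let $X$ have these vectors as rows. Let $\Pi$ be the orthogonal projector onto the span of the stored vectors. Then $K=XX^\top$ and $\hat K=X\Pi X^\top$.

The matrix $B$ commutes with $\Pi$ and equals $\lambda I$ on the kernel of $\Pi$. Hence $I-\Pi\preceq\lambda B^{-1}$. Lemma 4.1 gives

$$
\mathbb E[X(I-\Pi)X^\top]\preceq\tfrac43\lambda XA^{-1}X^\top=\tfrac43\lambda K(K+\lambda I)^{-1}\preceq\tfrac43\lambda I. \tag{17}
$$

The size bound is (15), since $d_t=d_{\rm eff}$. The same argument proves (17) with $\lambda=\lambda_t>0$ for any ridge sequence allowed in Section 2. ∎

**Proof of Theorem 5.2.** The Frequent Directions algorithm with $2k$ rows is deterministic, stores $O(kd)$ numbers, and maintains a matrix $G_t$ such that

$$
0\preceq X_t^\top X_t-G_t^\top G_t\preceq(\Delta_t/k)I
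$$

(Ghashami et al. 2016). As in Cohen, Musco and Musco (2017), we use it to choose the ridge parameter. Let $\hat\Delta_t$ be $\|X_t\|_F^2$ minus the sum of the $k$ largest eigenvalues of $G_t^\top G_t$. Weyl's inequality gives $\Delta_t\le\hat\Delta_t\le2\Delta_t$. Run one $(1/60,1)$-reservoir with

$$
\lambda_t=\frac{3\epsilon}{8k}\max_{t'\le t}\hat\Delta_{t'} .
$$

This sequence is deterministic and nondecreasing. Since $\Delta_t$ is nondecreasing, $\frac{3\epsilon}{8k}\Delta_t\le\lambda_t\le\frac{3\epsilon}{4k}\Delta_t$.

If $\Delta_t=0$, then $\lambda_t=0$ and $d_t\le k$. The stored rows span the row space by Appendix A, so the error is zero, and (15) gives the size bound.

Otherwise $d_t\le k+\Delta_t/\lambda_t\le k+8k/(3\epsilon)$, and (15) again gives the size bound. Let $U$ hold the top $k$ left singular vectors of $X_t$. The matrix $Y=UU^\top X_t\Pi$ has rank at most $k$, and its rows lie in the span of the stored rows. By Pythagoras and (17),

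$$
\mathbb E\|X_t-Y\|_F^2=\Delta_t+\mathbb E\operatorname{tr}\big(U^\top X_t(I-\Pi)X_t^\top U\big)\le\Delta_t+\tfrac43k\lambda_t\le(1+\epsilon)\Delta_t. \qquad∎
$$

**Proof of Corollary 5.3.** Define

$$
\Phi(\beta,c)=\big(L^*+\|\beta-c\|_A^2+\Omega(\beta)\big)^{1/2}.
$$

Whenever $\Omega(\beta)$ is finite, this function is 1-Lipschitz in $c$ for $\|\cdot\|_A$. By (1), $\Phi(\beta,\beta^*)^2=(L+\Omega)(\beta)$. Since $\tilde\beta$ minimizes $\Phi(\cdot,\hat\beta_t)$,

$$
\Phi(\tilde\beta,\beta^*)\le\inf_\beta\Phi(\beta,\beta^*)+2\|\hat\beta_t-\beta^*\|_A .
$$

By Theorem 4.4, the last term has $L^2$ norm at most $2\sqrt{\epsilon L^*}$. Also $L^*\le\inf(L+\Omega)$. Taking $L^2$ norms and squaring proves the claim. ∎
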